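\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{booktabs}
\usepackage{cite}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{definition}{\bf Definition}
\newtheorem{remark}{\bf Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\allowdisplaybreaks

\title{\LARGE \bf Sharp Bounds on Coalition Gains in\\ Linearly Solvable Mean-Field Road Traffic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study coalitions in the $N$-player road traffic game with the log-population tax, whose mean-field policy is known to be an approximate Nash equilibrium computable by a linear recursion. We show that if the other drivers follow this policy, no coalition fixed in advance can lower its expected \emph{total} cost by more than $2\alpha D$, whatever its size and even if it knows their routes beforehand. Here $\alpha$ is the tax coefficient and $D$ is the number of free routing probabilities. For fixed costs, a coalition that contains a fraction $\beta$ of the drivers and observes only the past has maximal saving $\frac12\alpha D\beta(2-\beta)+O(1/N)$. The policy is therefore a strong $O(1/N)$-equilibrium. We also show that the limiting saving $\alpha D/2$ of the whole population cannot be lowered, on average over the costs, by any tax that does not depend on the costs.
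\end{abstract}

\section{Introduction}
Equilibrium models of road traffic, from Wardrop's principle \cite{wardrop} to mean-field games (MFG) \cite{hmc,ll}, test a routing policy against the deviation of a single driver. This test is incomplete when many vehicles are guided by one fleet operator or navigation service. Such a group is not infinitesimal. It can move the congestion levels that determine its own costs, and it can coordinate its members using real-time data. The appropriate solution concept is then the \emph{strong equilibrium} of Aumann \cite{aumann}, at which no coalition can profit from a joint deviation.

Tanaka, Nekouei and Johansson \cite{tnj} introduced a road traffic game in which the Traffic System Operator (TSO) taxes each driver according to the logarithm of the share of drivers who make the same turn. Their main result \cite[Theorem~2]{tnj} concerns the optimal policy $Q^*$ of a linearly solvable Markov decision process (MDP) \cite{todorov}. It states that $Q^*$ is a mean-field equilibrium (MFE): one driver, using an open-loop strategy, gains at most $\epsilon_N$ by deviating, where $\epsilon_N\to0$.

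In this paper, we keep the game and the policy of \cite{tnj} and extend this conclusion to coalitions of every size, with side payments and full observation. We also compute how much a coalition can gain.

\subsection{Coalitions in large games: Background}
The journal version \cite{tnpj} of \cite{tnj} shows that $Q^*$ is strongly time-consistent. Several classes of drivers are treated in \cite{pt}, and a continuous-time general-sum counterpart in \cite{tt}. Mean-field approximations of other dynamic routing games are studied in \cite{cabannes}. The solution concept in these works is the Nash equilibrium.

Strong equilibria of static congestion games were studied in \cite{hl}, and the welfare effect of collusion in \cite{htw}. The authors of \cite{pdk} showed that routing equilibria of connected vehicles need not be strong. Milchtaich \cite{milchtaich} proved that logarithmic costs are the only ones for which equilibria of nonatomic congestion games are socially optimal regardless of the fixed costs. This suggests a special role for the logarithm, but it does not bound the gain of a coalition in a finite dynamic game.

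The closest work on coalitions is that of Cohen \cite{cohen1,cohen2}, who analyzes a linear--quadratic tracking game in which the members of a coalition use only private information. He shows that robustness in the mean-field limit need not carry over exactly to $N$ players, because a coalition can profit by changing the fluctuations of the empirical mean, and he finds the scale of this gain. Fluctuations are also the source of the gain in our game, and we use his aggregate criterion. The model, the information patterns and the proofs are different.

\subsection{Contribution of this paper}
Let $\alpha$ be the tax coefficient and $D$ the number of free routing probabilities, defined in \eqref{eqD}. Consider a coalition of $s=\beta N$ drivers, fixed before the game starts, while the others follow $Q^*$. We prove the following.
\begin{enumerate}
\item For all $N$, $s$ and costs, the expected total gain of the coalition is at most $2\alpha D$, and the expected total harm to the others is at most $\alpha D$. This holds even if the coalition knows the routes of the others in advance (Theorem~\ref{theouniform}). In the worst case, a pair of drivers already gains an amount of order $\alpha D$ (Proposition~\ref{proppair}).
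\item For fixed costs, the maximal total gain of a coalition that observes only the past is $\frac12\alpha D\beta(2-\beta)+O(1/N)$, uniformly in $s$ (Theorem~\ref{theomain}). The case $s=1$ contains \cite[Theorem~2]{tnj}.
\item For fixed costs and $s/\sqrt N\to\infty$, advance knowledge of the other routes changes this value to $\frac12\alpha D\bigl(\beta+\frac{1-\beta}{2-\beta}\bigr)+o(1)$ (Theorem~\ref{theoanti}). Under either information pattern, the largest gain over all sizes tends to $\alpha D/2$.
\item Under any tax that does not depend on the costs, the gain of the whole population from leaving $Q^*$, averaged over the costs, is asymptotically at least $\alpha D/2$ (Theorem~\ref{theoopt}). The log-population tax attains this bound.
\end{enumerate}

Our starting point is that the cost of any group of drivers is controlled, along every sample path, by likelihood-ratio statistics of a Markov chain. The properties of these statistics that we use are known \cite{ag,miller,paninski,agrawal}. The two guarantees in the first item are quantitative forms of the resilience and immunity of \cite{adgh}, and deviation with hindsight is modeled on the ex post equilibrium of \cite{kalai}.

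\section{Problem Formulation}
\label{secprob}
We use the model of \cite{tnj}. The traffic graph $\mathcal{G}=(\cV,\mathcal{E})$ has $V$ intersections and $E$ directed links. The set of successors of $i$ is $\cV(i)$, and $d_i=|\cV(i)|\geq1$. The players $n\in\cN=\{1,\dots,N\}$ move at the times $t\in\cT=\{0,\dots,T-1\}$. Player $n$, located at $i_{n,t}$, chooses her next location $i_{n,t+1}\in\cV(i_{n,t})$. We call $(i_{n,0},\dots,i_{n,T})$ her \emph{route}. The origins $i_{n,0}$ are independent with distribution $P_0$.

Let $\cA$ be the set of pairs $(t,i)\in\cT\times\cV$ such that $i$ can be reached in exactly $t$ steps from the support of $P_0$, and put
\begin{equation}
\label{eqD}
D=\sum_{(t,i)\in\cA}(d_i-1)\leq T(E-V).
\end{equation}

\subsection{Players' strategies}
A \emph{policy} $Q$ assigns to each $(t,i)$ a probability vector $Q_t^i=\{Q_t^{ij}\}_{j\in\cV(i)}$. A player \emph{follows} $Q$ if she draws each move from $Q_t^{i_{n,t}}$ using her own independent randomness.

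\subsection{Action costs and tax mechanism}
A move from $i$ to $j$ at time $t$ costs $C_t^{ij}$, and finishing at $i$ costs $C_T^i$. These costs are arbitrary real numbers.

For $A\subseteq\cN$, let $K_{A,t}^i$ count the players of $A$ located at $i$ at time $t$, and let $K_{A,t}^{ij}$ count those among them who move to $j$. We omit $A$ when $A=\cN$. A player who moves from $i$ to $j$ at time $t$ pays the log-population tax
\begin{equation}
\label{eqtax}
\alpha\left(\log\frac{K_t^{ij}}{K_t^i}-\log R_t^{ij}\right),
\end{equation}
where $\alpha>0$ and $R$ is a policy with positive entries.

\subsection{Road traffic game with a coalition}
Fix a nominal policy, which will be the policy $Q^*$ of Section~\ref{secmdp}. A \emph{coalition} is a nonrandom set $S\subseteq\cN$ of size $s\geq1$, and we write $\beta=s/N$. The \emph{outsiders} $S^c=\cN\setminus S$ always follow the nominal policy.

\subsubsection{Information patterns}
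The members of $S$ share a random seed that is independent of the origins and of the outsiders' randomness. We consider two kinds of deviation.
\begin{itemize}
\item In a \emph{closed-loop} deviation, the members' moves at time $t$ are a function of the seed and of the locations of all players up to time $t$.
\item In an \emph{anticipating} deviation, the members' routes are a function of the seed, their origins, and the complete routes of all outsiders.
\end{itemize}
Every open-loop strategy of \cite{tnj} is a closed-loop deviation, and every closed-loop deviation is an anticipating one.

\subsubsection{Solution concept}
The \emph{gain} of a deviation is the expected total cost of the members when everyone follows the nominal policy, minus their expected total cost under the deviation. Using the total cost allows for side payments. Let $\Gamma_N(s)$ and $\bar\Gamma_N(s)$ be the largest gains over closed-loop and anticipating deviations, respectively. By symmetry they depend on $S$ only through $s$, and $0\leq\Gamma_N(s)\leq\bar\Gamma_N(s)$.

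\begin{definition}
\label{defstrong}
The nominal policy is a \emph{strong $\epsilon$-equilibrium} if $\Gamma_N(s)\leq s\epsilon$ for all $1\leq s\leq N$. It is a \emph{strong MFE} if this holds with $\epsilon=\epsilon_N\searrow0$ as $N\to\infty$.
\end{definition}

Restricting Definition~\ref{defstrong} to $s=1$ and to open-loop strategies gives the MFE of \cite{tnj}.

\section{Linearly Solvable MDPs}
\label{secmdp}
In this section, we recall the policy $Q^*$ and express the realized costs of the $N$-player game in terms of it. Following \cite{todorov,tnj}, set $\phi_T^i=\exp(-C_T^i/\alpha)$ and, for $t\in\cT$,
\begin{align}
\phi_t^i&=\sum_{j\in\cV(i)}R_t^{ij}\exp(-C_t^{ij}/\alpha)\,\phi_{t+1}^j,\label{eqphi}\\
Q_t^{ij*}&=R_t^{ij}\exp(-C_t^{ij}/\alpha)\,\phi_{t+1}^j/\phi_t^i.\label{eqq}
\end{align}
Let $P_t^*$ be the distribution at time $t$ of a player who follows $Q^*$. All entries of $Q^*$ are positive, so $P_t^{i*}>0$ for every $(t,i)\in\cA$. Conversely, any policy $Q$ with positive entries equals $Q^*$ for the costs
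\begin{equation}
\label{eqinverse}
C_t^{ij}=\kappa-\alpha\log(Q_t^{ij}/R_t^{ij}),\qquad C_T^i=\kappa,
\end{equation}
because $\phi_t^i$ then does not depend on $i$. The constant $\kappa$ is arbitrary and can be chosen to make all costs positive.

Throughout, $c$ denotes a finite constant that depends only on $\mathcal{G}$, $T$, $P_0$ and $Q^*$, and may change from line to line. Sums over $(t,i)$ run over $\cA$, terms with a zero count as coefficient are zero, and $\KL$ is the Kullback--Leibler divergence.

For any routes of the $N$ players and any $A\subseteq\cN$, define
\begin{align*}
X(A)&=\sum_{t,i,j}K_{A,t}^{ij}\log\frac{K_t^{ij}}{K_t^iQ_t^{ij*}},\\
\Lambda(A)&=\sum_{t,i,j}K_{A,t}^{ij}\log\frac{K_{A,t}^{ij}}{K_{A,t}^iQ_t^{ij*}}.
\end{align*}
Thus $\Lambda(A)$ is the log-likelihood-ratio statistic for testing whether the players in $A$ follow $Q^*$. It is a weighted sum of divergences, so it is nonnegative. Unlike $X(A)$, it depends only on the routes of the players in $A$.

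Part (a) of the next lemma is a pathwise form of the equalizer property in \cite[Lemma~2]{tnj}.

\begin{lemma}
\label{lempath}
For any routes and any $A\subseteq\cN$:
\begin{itemize}
\item[(a)] The realized total cost of the players in $A$ is
\[
-\alpha\sum_{n\in A}\log\phi_0^{i_{n,0}}+\alpha X(A).
\]
\item[(b)] $X(\cN)=\Lambda(\cN)$, and
\begin{equation}
\label{eqsandwich}
\Lambda(\cN)-\Lambda(A^c)\leq X(A)\leq\Lambda(A).
\end{equation}
\end{itemize}
\end{lemma}
\begin{proof}
(a). By \eqref{eqq}, the action cost and the tax of a move from $i$ to $j$ at time $t$ add up to
\[
\alpha\log\frac{K_t^{ij}}{K_t^iQ_t^{ij*}}+\alpha\log\phi_{t+1}^j-\alpha\log\phi_t^i.
\]
The last two terms telescope along a route, and the terminal cost cancels $\alpha\log\phi_T^{i_{n,T}}$.

(b). The equality holds by definition. Next,
\[
\Lambda(A)-X(A)=\sum_{t,i}K_{A,t}^i\,\KL\left(\frac{K_{A,t}^{i\cdot}}{K_{A,t}^i}\,\Big\|\,\frac{K_t^{i\cdot}}{K_t^i}\right)\geq0.
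\]
Applying this to $A^c$ and using $X(A)=X(\cN)-X(A^c)$ gives the lower bound.
\end{proof}

We also need the following consequences of known facts about multinomial samples \cite{miller,paninski,agrawal}.

\begin{lemma}
\label{lemmoments}
Suppose that the players in $A$ follow $Q^*$. Then
\[
\EE\Lambda(A)\leq D,\qquad \EE\exp(\Lambda(A)/2)\leq2^D,
\]
and $|\EE\Lambda(A)-D/2|\leq c/|A|$ if $A\neq\emptyset$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app1}.
\end{proof}

Let $\lambda_N$ be the value of $\EE\Lambda(\cN)$ when everyone follows $Q^*$. Then $0\leq\lambda_N\leq D$ and $|\lambda_N-D/2|\leq c/N$. In that case the players are exchangeable, so $\EE X(A)=|A|\lambda_N/N$. No deviation affects the origins. Hence, by Lemma~\ref{lempath}(a), the gain of a deviation is
\begin{equation}
\label{eqgain}
\alpha\bigl(\beta\lambda_N-\EE X(S)\bigr),
\end{equation}
where the expectation is taken under the deviation.

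\section{Strong Mean Field Equilibrium}
\label{secstrong}

\subsection{Coalition gains for finite $N$}
We begin with bounds that do not depend on the costs or on the size of the population.

\begin{theorem}
\label{theouniform}
The following hold for all costs, all $N$ and every coalition $S$.
\begin{itemize}
\item[(a)] The gain of an anticipating deviation is at most
\[
\alpha D(1+\beta)-\alpha\EE\Lambda(\cN),
\]
with the expectation taken under the deviation. In particular, $\Gamma_N(s)\leq\bar\Gamma_N(s)\leq2\alpha D$.
\item[(b)] No anticipating deviation raises the expected total cost of the outsiders by more than $\alpha D$.
\item[(c)] Let all $N$ routes be drawn from $Q^*$, and let $x>0$. With probability at least $1-e^{-x}$, no rerouting of the members from their origins lowers their realized total cost by more than $\alpha(3D+2x)$.
\end{itemize}
\end{theorem}
\begin{proof}
The outsiders follow $Q^*$ and $\Lambda(S^c)$ depends only on their routes. Hence $\EE\Lambda(S^c)\leq D$ under every deviation.

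(a). By \eqref{eqsandwich}, $\EE X(S)\geq\EE\Lambda(\cN)-D$. Substitute this into \eqref{eqgain} and use $\lambda_N\leq D$.

(b). By \eqref{eqsandwich}, $\EE X(S^c)\leq D$. Without the deviation, $\EE X(S^c)=(1-\beta)\lambda_N\geq0$.

(c). Evaluate $\Lambda(S)$ and $\Lambda(S^c)$ on the drawn routes. Before rerouting $X(S)\leq\Lambda(S)$, and after any rerouting $X(S)\geq-\Lambda(S^c)$. The saving is therefore at most $\alpha(\Lambda(S)+\Lambda(S^c))$. The two statistics are independent. By Lemma~\ref{lemmoments} and Markov's inequality, their sum exceeds $3D+2x$ with probability at most $4^De^{-3D/2-x}\leq e^{-x}$.
\end{proof}

Part (a) also limits how far collusion can move the traffic. If the gain is nonnegative, then $\EE\Lambda(\cN)\leq2D$, that is,
\[
\EE\sum_{t,i}\frac{K_t^i}{N}\,\KL\left(\frac{K_t^{i\cdot}}{K_t^i}\,\Big\|\,Q_t^{i*}\right)\leq\frac{2D}{N}.
\]
This is the order of the sampling error without collusion.

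\begin{remark}
Suppose instead that $\cN$ is partitioned into $\nu$ competing fleets, each minimizing its expected total cost by a closed-loop strategy. By \eqref{eqsandwich}, a fleet $A$ that follows $Q^*$ secures $\EE X(A)\leq D$, however the others react. Thus every Nash equilibrium among the fleets satisfies $\EE\Lambda(\cN)\leq\nu D$. Since $\Lambda(\cN)\geq0$ for all routes, the expected cost per driver is then within $\alpha\nu D/N$ of the least possible value.
\end{remark}

The next result shows that the order $\alpha D$ in Theorem~\ref{theouniform}(a) cannot be improved uniformly in the costs, even for two drivers in a large population.

\begin{proposition}
\label{proppair}
For each integer $D\geq2$ there are $\mathcal{G}$, $T$ and $P_0$ with this value of \eqref{eqD} and the following property. For every $N\geq4$ there are costs such that
\[
\Gamma_N(s)\geq\alpha(D/50-3)\quad\text{for all }2\leq s\leq N/2.
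\]
\end{proposition}
\begin{proof}
Take five intersections with $\cV(1)=\{2,3\}$, $\cV(2)=\{2\}$, $\cV(3)=\{4,5\}$ and $\cV(4)=\cV(5)=\{3\}$. All players start at $1$, and $T=2(D-1)$. There is one choice at time $0$, and one at intersection $3$ at each of the $D-1$ odd times. By \eqref{eqinverse}, choose costs with $Q_0^{13*}=1/N$ and $Q_t^{34*}=Q_t^{35*}=1/2$.

Two members move to $3$ and take different links at every visit. The other members move to $2$. The number $r$ of outsiders who move to $3$ is binomial with parameters $N-s$ and $1/N$. Hence $\EE r\leq1$ and
\[
\Pr(r=1)=\frac{N-s}{N}\Bigl(1-\frac1N\Bigr)^{N-s-1}\geq\frac1{2e}.
\]
At time $0$, the pair contributes $2\EE\log(2+r)\leq2\log3$ to $\EE X(S)$. Any other member contributes $\log\frac{N-2-r}{N-1}\leq0$ to $X(S)$. At a visit to $3$ in which $b$ outsiders move to $4$, the pair contributes
\[
\log\frac{4(1+b)(1+r-b)}{(r+2)^2}.
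\]
This is never positive, and it equals $\log(8/9)$ if $r=1$. All other moves contribute zero. By \eqref{eqgain}, the gain is at least
\[
\alpha\Bigl(\frac{D-1}{2e}\log\frac98-2\log3\Bigr)\geq\alpha\Bigl(\frac{D}{50}-3\Bigr).
\]
\end{proof}

\subsection{Best response of a coalition when $N\to\infty$}
We now fix the costs and determine $\Gamma_N(s)$. When a single pair $(t,i)\in\cA$ is under discussion, we abbreviate
\begin{gather*}
d=d_i,\quad q_j=Q_t^{ij*},\quad P=P_t^{i*},\quad k=K_t^i,\\
m=K_{S,t}^i,\quad a_j=K_{S,t}^{ij},\quad r=K_{S^c,t}^i,\quad b_j=K_{S^c,t}^{ij}.
\end{gather*}
Thus $k=m+r$. Consider a closed-loop deviation, and condition on the seed and on the locations up to time $t$. Then $a$ and $r$ are fixed, and $b$ is multinomial with parameters $r$ and $q$. The conditional expected contribution of $(t,i)$ to $X(S)$ is therefore
\[
H(a,r)=\sum_ja_j\,\EE\log\frac{a_j+b_j}{kq_j}.
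\]
Let $\delta_j=a_j-mq_j$ be the departure from a proportional split, and let $|\delta|=\sum_j|\delta_j|$. Define $\psi(x,y)=xy/(x+y)^2$ for $x,y\geq0$, with $\psi(0,0)=0$.

\begin{lemma}
\label{lemnode}
For all $a$ and $r$ with $k\geq1$,
\[
\frac{|\delta|^2}{4k}-\frac ck\leq H(a,r)+\frac{d-1}{2}\psi(m,r)\leq\frac{c\,(1+|\delta|^2)}{k}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app2}.
\end{proof}

Lemma~\ref{lemnode} suggests the \emph{quota rule}: at every intersection, round each $mq_j$ up or down to an integer $a_j$ so that $\sum_ja_j=m$. A coalition might still hope to do better by steering its members so as to increase $\psi(m,r)$ at later intersections. Our main result shows that this adds only $O(1/N)$ to the total gain.

\begin{theorem}
\label{theomain}
Fix the costs. For all $N\geq1$ and $1\leq s\leq N$,
\begin{equation}
\label{eqmain}
\left|\Gamma_N(s)-\frac{\alpha D}{2}\beta(2-\beta)\right|\leq\frac{\alpha c}{N},
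\end{equation}
and the gain of the quota rule is within $\alpha c/N$ of $\Gamma_N(s)$. In particular, the policy $Q^*$ given by \eqref{eqphi}--\eqref{eqq} is a strong MFE with $\epsilon_N=\alpha(D+c)/N$.
\end{theorem}
\begin{proof}
Fix a closed-loop deviation. Then
\begin{equation}
\label{eqsumH}
\EE X(S)=\sum_{t,i}\EE H(a,r).
\end{equation}
Let $\Delta=\sum_{t,i}|\delta|$, and note that $\Delta\leq2TN$.

\emph{Step 1: the counts.} Let $m_t=\{K_{S,t}^i\}_i$, viewed as a row vector, and let $\bar m_t=m_0Q_0^*\cdots Q_{t-1}^*$. With the indices of $\delta$ restored,
\[
m_{t+1}^j=\sum_im_t^iQ_t^{ij*}+\sum_i\delta_t^{ij}.
\]
Stochastic matrices do not increase the $\ell_1$ norm of a row vector, so $|m_t^i-\bar m_t^i|\leq\Delta$. The variable $\bar m_t^i$ is a sum of $s$ independent $[0,1]$-valued variables with mean $P$, one for each member's origin. The count $r$ is binomial with parameters $N-s$ and $P$. Put
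\[
u=\frac mN-\beta P,\qquad v=\frac rN-(1-\beta)P.
\]
Using $\Delta^2\leq2TN\Delta$, we obtain $\EE v=0$ and
\begin{equation}
\label{equv}
|\EE u|+\EE(u^2+v^2)\leq c\,(1+\EE\Delta)/N.
\end{equation}

\emph{Step 2: the function $\psi$.} By homogeneity,
\[
\psi(m,r)=\psi(\beta P+u,(1-\beta)P+v).
\]
The first and second derivatives of $\psi$ are bounded on the convex set $\{x,y\geq0:x+y\geq P/2\}$. Let $(\psi_1,\psi_2)$ be the gradient at $(\beta P,(1-\beta)P)$. Then
\[
|\psi(m,r)-\beta(1-\beta)-\psi_1u-\psi_2v|\leq c\,(u^2+v^2).
\]
For $k\geq NP/2$ this is Taylor's theorem. For $k<NP/2$ the left side is bounded and $|u+v|>P/2$, so it holds as well. The same two cases give $1/k\leq c/N+c(u^2+v^2)$ whenever $k\geq1$. By \eqref{equv},
\begin{multline}
\label{eqpsi}
|\EE\psi(m,r)-\beta(1-\beta)|+\EE[k^{-1};k\geq1]\\
\leq c\,(1+\EE\Delta)/N.
\end{multline}

\emph{Step 3: summation.} If $k=0$, then $H$, $\psi$ and $\delta$ all vanish. Since $k\leq N$, the Cauchy--Schwarz inequality bounds the sum of $|\delta|^2/(4k)$ over the remaining pairs from below by $\Delta^2/(4N|\cA|)$. Lemma~\ref{lemnode}, \eqref{eqsumH} and \eqref{eqpsi} now give
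\[
\EE X(S)+\frac D2\beta(1-\beta)\geq\frac{(\EE\Delta)^2}{4N|\cA|}-\frac{c\,(1+\EE\Delta)}{N}.
\]
Minimizing over the value of $\EE\Delta$ shows that the right side is at least $-c/N$ for every deviation. Under the quota rule, $|\delta_j|\leq1$ and $\Delta\leq TE$. The upper bound of Lemma~\ref{lemnode} and \eqref{eqpsi} then show that the left side is at most $c/N$.

Substituting these two bounds and $|\lambda_N-D/2|\leq c/N$ into \eqref{eqgain} proves \eqref{eqmain} and the claim on the quota rule. Finally, \eqref{eqmain} implies $\Gamma_N(s)\leq\alpha(Ds+c)/N\leq s\epsilon_N$.
\end{proof}

The leading term in \eqref{eqmain} does not depend on the costs or on $R$, and it has two parts. The coalition avoids its share $\alpha D\beta/2$ of the cost of independent randomization. It also collects $\alpha D\beta(1-\beta)/2$ from the outsiders' fluctuations, because the tax is concave in the link counts. By Proposition~\ref{proppair}, the constant $c$ in general has to depend on the costs.

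\subsection{Anticipating coalitions}
A coalition that knows the outsiders' moves can shift members to the links that happen to be underused. The next theorem gives the value of this information.

\begin{theorem}
\label{theoanti}
Fix the costs. As $N\to\infty$, uniformly in $s$,
\begin{equation}
\label{eqanti}
\bar\Gamma_N(s)\leq\frac{\alpha D}{2}\left(\beta+\frac{1-\beta}{2-\beta}\right)+o(1).
\end{equation}
Equality holds along every sequence $s=s_N$ with $s_N/\sqrt N\to\infty$. Consequently,
\begin{equation}
\label{eqmax}
\lim_{N\to\infty}\max_s\Gamma_N(s)=\lim_{N\to\infty}\max_s\bar\Gamma_N(s)=\frac{\alpha D}{2}.
\end{equation}
\end{theorem}
\begin{proof}
For uniformity, it suffices to treat an arbitrary sequence $s=s_N$. We write $O_p$ and $o_p$ for orders in probability. Let $W$ be the minimum of $X(S)$ over the members' routes, given their origins and the outsiders' routes. By \eqref{eqgain},
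\[
\bar\Gamma_N(s)=\alpha(\beta\lambda_N-\EE W).
\]
Draw auxiliary routes for the members from $Q^*$, starting at their origins, and let $\Lambda^\circ$ be the resulting value of $\Lambda(S)$. By \eqref{eqsandwich},
\begin{equation}
\label{eqW}
-\Lambda(S^c)\leq W\leq\Lambda^\circ.
\end{equation}
By Lemma~\ref{lemmoments}, $\EE W^2$ is bounded in $N$.

At each $(t,i)$, let $\langle x,y\rangle=\sum_jx_jy_j/q_j$, with norm $\|\cdot\|$. Put $\zeta=b-rq$ and $L=(2-\beta)NP$, and define
\[
Z=\sum_{t,i}\frac{\|\zeta\|^2}{2L}.
\]
The binomial moments give $\EE\|\zeta\|^2=(d-1)(N-s)P$ and $\EE\|\zeta\|^4\leq cN^2$. Hence $\EE Z^2$ is bounded, and
\[
\EE Z=\frac D2\cdot\frac{1-\beta}{2-\beta}.
\]
By uniform integrability, it remains to prove that $W\geq-Z-o_p(1)$ for every sequence, and that $W\leq-Z+o_p(1)$ if $s/\sqrt N\to\infty$.

Call a sequence of deviations \emph{regular} if
\[
K_t^{ij}=K_t^iQ_t^{ij*}+O_p(\sqrt N)\quad\text{for all }t,i,j.
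\]
For such a sequence, induction on $t$ gives $k=NP+O_p(\sqrt N)$. Thus $k+r=L+O_p(\sqrt N)$, and $z=(a+b)/k$ satisfies $z-q=O_p(N^{-1/2})$. We substitute $a=kz-rq-\zeta$ and expand the logarithm to second order:
\begin{align}
\sum_ja_j\log\frac{z_j}{q_j}
&=\frac{k+r}{2}\|z-q\|^2-\langle\zeta,z-q\rangle+o_p(1)\nonumber\\
&=\frac L2\Bigl\|z-q-\frac\zeta L\Bigr\|^2-\frac{\|\zeta\|^2}{2L}+o_p(1).\label{eqsquare}
\end{align}

For a minimizing deviation, \eqref{eqsandwich} and \eqref{eqW} give
\[
\Lambda(\cN)\leq\Lambda^\circ+\Lambda(S^c)=O_p(1).
\]
By Pinsker's inequality, $|K_t^{ij}-K_t^iQ_t^{ij*}|^2\leq2N\Lambda(\cN)$. The minimizers are therefore regular, and \eqref{eqsquare} yields $W\geq-Z-o_p(1)$.

Now let $s/\sqrt N\to\infty$. At each $(t,i)$, consider the vector
\[
mq-\frac{1-\beta}{2-\beta}\,\zeta,
\]
whose entries sum to $m$. If it is nonnegative, obtain $a$ by rounding it as in the quota rule. Otherwise, use the quota rule itself. In both cases $a=mq+O_p(\sqrt N)$, so the sequence is regular, and $m=sP+O_p(\sqrt N)$ by induction on $t$. Since $s/\sqrt N\to\infty$, the first case occurs at every $(t,i)$ with probability tending to one. On that event,
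\[
k(z-q)=\frac{\zeta}{2-\beta}+O(1).
\]
Hence $z-q-\zeta/L=o_p(N^{-1/2})$, and \eqref{eqsquare} yields $W\leq-Z+o_p(1)$.

Finally, the bracket in \eqref{eqanti} is at most one, while $\Gamma_N(N)\to\alpha D/2$ by Theorem~\ref{theomain}. This proves \eqref{eqmax}.
\end{proof}

\subsection{Optimality of the log-population tax}
We next ask whether another tax could support the same policy with a smaller limit in \eqref{eqmax}. A TSO who knows the costs can charge the fixed toll $\alpha\log(Q_t^{ij*}/R_t^{ij})$, which makes all routes from a given origin equally expensive. The tax \eqref{eqtax} needs no such knowledge, and we compare it with all mechanisms that share this feature.

A \emph{cost-independent mechanism} $\tau$ charges player $n$ a total tax $\tau_{N,n}(\omega)$, where $\omega$ is the list of all $N$ routes. The real-valued functions $\tau_{N,n}$ may depend on $\mathcal{G}$, $T$, $P_0$, $\alpha$ and $R$, but not on the costs. They need not be anonymous, additive over time, or bounded in $N$.

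For a policy $Q$ with positive entries, take the costs \eqref{eqinverse}, so that $Q^*=Q$. Let $\Gamma_N^\tau(Q)$ be the largest closed-loop gain of the coalition $S=\cN$ under $\tau$, with nominal policy $Q$. Only the rows of $Q$ indexed by $\cA$ matter. We therefore regard $Q$ as a point of the $D$-dimensional Euclidean affine space of such arrays with unit row sums.

\begin{theorem}
\label{theoopt}
Let $D\geq1$, and let $U$ be an open ball in this space whose closure consists of arrays with positive entries. For every cost-independent mechanism $\tau$,
\[
\liminf_{N\to\infty}\frac1{\mathrm{vol}(U)}\int_U\Gamma_N^\tau(Q)\,dQ\geq\frac{\alpha D}{2}.
\]
For the tax \eqref{eqtax}, the limit exists and equals $\alpha D/2$.
\end{theorem}

The proof eliminates the unknown tax by adding incentive inequalities in opposite directions, as in Rochet's cyclical monotonicity \cite{rochet}. The weight that makes this cancellation exact is the Metropolis--Hastings acceptance probability \cite{hastings}.

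\begin{proof}
The last statement follows from Theorems~\ref{theouniform} and~\ref{theomain} by bounded convergence.

For the lower bound, realize the origins for all $N$ as one infinite independent sequence. Almost surely, they lie in the support of $P_0$ and their empirical distribution tends to $P_0$. The largest gain conditional on the origins is nonnegative. By Fatou's lemma, it suffices to prove the bound for one such sequence, which we now fix.

\emph{Step 1: an incentive inequality.} Define
\begin{align*}
\ell_Q(\omega)&=\sum_{t,i,j}K_t^{ij}\log Q_t^{ij},\\
f(\omega)&=\ell_R(\omega)+\alpha^{-1}\sum_n\tau_{N,n}(\omega).
\end{align*}
By \eqref{eqinverse}, the total cost of all players is $\alpha(f-\ell_Q)$ plus a term that does not depend on $\omega$. Let $M(Q)$ be the minimum of $f-\ell_Q$ over the finitely many $\omega$ with the given origins. For each $N$, the function $M$ is continuous and bounded on $U$. The coalition observes the origins and can choose a minimizer. Its largest gain is thus $\alpha$ times the expectation under $Q$ of
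\[
Y=f(\omega)-\ell_Q(\omega)-M(Q)\geq0.
\]
Let $\hat Q_t^{ij}=K_t^{ij}/K_t^i$, with a uniform row where $K_t^i=0$, and let
\[
\Lambda_Q=\ell_{\hat Q}-\ell_Q=\sum_{t,i}K_t^i\,\KL(\hat Q_t^i\|Q_t^i).
\]
For any $Q'\in U$ we have $f\geq\ell_{Q'}+M(Q')$, and hence
\begin{equation}
\label{eqincentive}
Y\geq\Lambda_Q-\Lambda_{Q'}+M(Q')-M(Q).
\end{equation}

\emph{Step 2: limit laws.} For fixed $Q\in U$, we use the classical fact \cite{ag} that $\sqrt N(\hat Q-Q)$ converges in law to a centered Gaussian vector and that $2\Lambda_Q$ converges in law to $\chi_D^2$. We recall the argument. Let $P_t$ be the distribution induced by $P_0$ and $Q$. The routes are independent, so $K_t^i/N\to P_t^i>0$ in probability for $(t,i)\in\cA$. Given the past, the vectors $K_t^{i\cdot}$ at time $t$ are independent multinomials. The conditional characteristic function of $\sqrt N(\hat Q_t-Q_t)$ therefore converges in probability to that of independent centered Gaussian rows with covariances
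\[
\bigl(\mathrm{diag}(Q_t^i)-Q_t^i(Q_t^i)^{\top}\bigr)/P_t^i.
\]
Induction on $t$ gives joint convergence, with all rows independent in the limit. A second-order expansion of $\KL$ shows that row $(t,i)$ contributes a $\chi^2_{d_i-1}$ variable to the limit of $2\Lambda_Q$.

\emph{Step 3: cancellation of $M$.} Fix $\eta>0$. Draw $Q$ uniformly from $U$, draw $\omega$ by letting all players follow $Q$, and set
\[
Q'=\hat Q+\eta\,\xi/\sqrt N.
\]
Here $\xi$ is an independent standard Gaussian vector in the $D$-dimensional space of arrays with zero row sums. The pair $(Q,Q')$ has a density $J$, which vanishes for $Q\notin U$. Define
\[
w=\min\{1,\,J(Q',Q)/J(Q,Q')\}.
\]
The product $Jw=\min\{J(Q,Q'),J(Q',Q)\}$ is symmetric and vanishes outside $U\times U$. Therefore
\[
\EE[w\,(M(Q')-M(Q))]=0,
\]
where products with $w$ are zero when $w=0$.

Let $q_U>0$ be a lower bound for the entries of the arrays in $U$. If $Q'\in U$, bounding $\KL$ by the $\chi^2$ divergence gives $\Lambda_{Q'}\leq\eta^2\|\xi\|_2^2/q_U$. Since $Y\geq wY$, \eqref{eqincentive} implies
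\begin{equation}
\label{eqY}
\EE Y\geq\EE[w\Lambda_Q]-\eta^2D/q_U.
\end{equation}

\emph{Step 4: the weight tends to one.} Let $g_N$ be the density of $(Q,h)$, where
\[
h=\sqrt N(Q'-Q)=\sqrt N(\hat Q-Q)+\eta\xi.
\]
The density of $\eta\xi$ is bounded and continuous. By Step~2, $g_N$ thus converges pointwise to a probability density $g$ with $g(Q,h)=g(Q,-h)$. By Scheff\'e's lemma, it also converges in $L^1$. In these coordinates, exchanging $Q$ and $Q'$ is the volume-preserving map $(Q,h)\mapsto(Q+h/\sqrt N,-h)$. Hence
\begin{align*}
2\EE(1-w)&=\iint|J(Q,Q')-J(Q',Q)|\,dQ\,dQ'\\
&\leq2\|g_N-g\|_{L^1}\\
&\quad+\iint\Bigl|g\Bigl(Q+\frac{h}{\sqrt N},h\Bigr)-g(Q,h)\Bigr|\,dQ\,dh.
\end{align*}
For almost every $h$, the inner integral tends to zero by continuity of translations in $L^1$. It is at most $2\int g(Q,h)\,dQ$, which is integrable in $h$. Thus $w\to1$ in probability.

By Step~2, the nonnegative variable $2w\Lambda_Q$ converges in law to $\chi_D^2$. Fatou's lemma and \eqref{eqY} give
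\[
\liminf_{N\to\infty}\EE Y\geq D/2-\eta^2D/q_U.
\]
The left side does not depend on $\eta$, so letting $\eta\to0$ finishes the proof.
\end{proof}

\section{Numerical Illustration}
We compare the limits of Theorems~\ref{theomain} and~\ref{theoanti} with exact values in a small game. Eight drivers start at one intersection with two outgoing links. Let $T=1$, $\alpha=1$ and $Q^*=(1/2,1/2)$, so that $D=1$. If $a$ members and $b$ outsiders take the first link, then
\[
X(S)=a\log\frac{a+b}{4}+(s-a)\log\frac{8-a-b}{4},
\]
where $b$ is binomial with parameters $8-s$ and $1/2$. A closed-loop coalition chooses $a$ before $b$ is drawn, and an anticipating coalition chooses it afterwards. Table~\ref{tab} lists the gains obtained from \eqref{eqgain}. Already at $N=8$, each listed value is within $0.05$ of the leading term.

\begin{table}[h]
\centering
\caption{Total coalition gains on two links with $N=8$.}
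\label{tab}
\begin{tabular}{lcccc}
\toprule
Coalition size $s$ & 2 & 4 & 6 & 8\\
\midrule
$\Gamma_8(s)$ & 0.245 & 0.407 & 0.503 & 0.541\\
Leading term of \eqref{eqmain} & 0.219 & 0.375 & 0.469 & 0.500\\
\midrule
$\bar\Gamma_8(s)$ & 0.317 & 0.415 & 0.503 & 0.541\\
Leading term of \eqref{eqanti} & 0.339 & 0.417 & 0.475 & 0.500\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion and Future Work}
We proved that the linearly solvable policy of \cite{tnj} is a strong MFE. The total gain of a coalition is bounded independently of its size, the population and the costs. For fixed costs, we found its limiting value under two information patterns.

Several questions remain open. Theorem~\ref{theoopt} uses the coalition of all players, and we do not know whether \eqref{eqtax} is also optimal when only coalitions of at most $\beta N$ players, with $\beta<1$, can form. We have not determined the best constant in the bound $2\alpha D$, nor the value of anticipation when $s$ is of order $\sqrt N$. Coalitions whose membership depends on the realized routes are not covered by our results.

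\appendix
\subsection{Proof of Lemma~\ref{lemmoments}}
\label{app1}
Let $B$ be multinomial with parameters $k\geq1$ and $q=Q_t^{i*}$, and put $G_k=k\,\KL(B/k\,\|\,q)$ and $G_0=0$. Given the locations of the players of $A$ up to time $t$, the time-$t$ terms of $\Lambda(A)$ at different intersections are independent. The term at $i$ is distributed as $G_k$ with $k=K_{A,t}^i$.

Since $\log x\leq x-1$,
\[
\EE G_k\leq\sum_j\frac{\mathrm{Var}(B_j)}{kq_j}=d_i-1.
\]
Summing over $(t,i)$ gives the first bound.

Agrawal \cite{agrawal} proved that $\EE e^{\theta G_k}\leq(1-\theta)^{-(d_i-1)}$ for all $k$, all $q$ and all $0\leq\theta<1$. Taking $\theta=1/2$ and conditioning successively at $t=T-1,\dots,0$ gives the second bound.

For the third bound, recall that a binomial variable with variance $\sigma^2$ has central moments satisfying
\begin{equation}
\label{eqbinmom}
|\mu_3|\leq\sigma^2,\qquad\mu_4\leq3\sigma^4+\sigma^2.
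\end{equation}
For $x\geq-1$, Taylor's formula gives
\begin{multline*}
(1+x)\log(1+x)=x+\frac{x^2}2-\frac{x^3}6\\
+\frac{x^4}{3}\int_0^1\frac{(1-y)^3}{(1+xy)^3}\,dy,
\end{multline*}
and the integral lies in $[0,1]$. Put $x=B_j/(kq_j)-1$, multiply by $kq_j$, take expectations and sum over $j$. The quadratic terms sum to $(d_i-1)/2$, and by \eqref{eqbinmom} the others are $O(1/k)$. Thus
\[
|\EE G_k-(d_i-1)/2|\leq c/(k+1)
\]
for all $k\geq0$. The count $K_{A,t}^i$ is binomial with parameters $|A|$ and $P_t^{i*}$, so $\EE[1/(K_{A,t}^i+1)]\leq1/(|A|P_t^{i*})$. Summing over $(t,i)$ gives the third bound.

\subsection{Proof of Lemma~\ref{lemnode}}
\label{app2}
Let $y_j=a_j+rq_j=kq_j+\delta_j$ be the mean of $a_j+b_j$. Write $H(a,r)=H_0+\sum_jI_j$, where
\[
H_0=\sum_ja_j\log\frac{y_j}{kq_j},\qquad I_j=a_j\,\EE\log\frac{a_j+b_j}{y_j}.
\]
Since $a_j=y_j-rq_j$,
\[
H_0=k\,\KL(y/k\,\|\,q)+r\,\KL(q\,\|\,y/k),
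\]
where the last term is absent if $r=0$. Pinsker's inequality bounds $H_0$ from below. The inequality $\log(1+x)\leq x$ and the identity $\sum_j\delta_j=0$ bound it from above. Together they give
\begin{equation}
\label{eqH0}
\frac{|\delta|^2}{2k}\leq H_0\leq\sum_j\frac{a_j\delta_j}{kq_j}=\sum_j\frac{\delta_j^2}{kq_j}.
\end{equation}

We claim that, for each $j$,
\begin{equation}
\label{eqIj}
\Bigl|I_j+\frac{1-q_j}{2}\psi(m,r)\Bigr|\leq\frac{2(1+|\delta_j|)}{kq_j}.
\end{equation}
If $a_j=0$, then $I_j=0$ and $\psi(m,r)\leq m/k=|\delta_j|/(kq_j)$, so \eqref{eqIj} holds.

Suppose that $a_j\geq1$, so that $y_j\geq a_j\geq1$. Put $x=(b_j-rq_j)/y_j$. Then
\[
\log(1+x)=x-\frac{x^2}2+\frac{x^3}3-\int_0^x\frac{z^3}{1+z}\,dz.
\]
On the range of integration $1+z\geq a_j/y_j$, so the integral lies between $0$ and $x^4y_j/(4a_j)$. The variance of $b_j$ is $rq_j(1-q_j)\leq y_j$. By \eqref{eqbinmom}, $|\EE x^3|\leq y_j^{-2}$ and $\EE x^4\leq4y_j^{-2}$. Also $a_j\EE x^2=(1-q_j)\psi(a_j,rq_j)$. Hence
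\[
\Bigl|I_j+\frac{1-q_j}{2}\psi(a_j,rq_j)\Bigr|\leq\frac{4}{3y_j}\leq\frac{4(1+|\delta_j|)}{3kq_j},
\]
where we used $kq_j\leq y_j+|\delta_j|\leq y_j(1+|\delta_j|)$.

The numbers $\psi(a_j,rq_j)$ and $\psi(m,r)$ are the values of $z(1-z)$ at $z=rq_j/y_j$ and $z=r/k$. This function is $1$-Lipschitz on $[0,1]$, so
\[
|\psi(a_j,rq_j)-\psi(m,r)|\leq\frac{rq_j}{y_j}\cdot\frac{|\delta_j|}{kq_j}\leq\frac{|\delta_j|}{kq_j}.
\]
This proves \eqref{eqIj}.

Let $q_{\min}=\min_jq_j$. Summing \eqref{eqIj} over $j$ gives
\begin{align*}
\Bigl|\sum_jI_j+\frac{d-1}{2}\psi(m,r)\Bigr|&\leq\frac{2(d+|\delta|)}{kq_{\min}}\\
&\leq\frac{|\delta|^2}{4k}+\frac1k\Bigl(\frac{2d}{q_{\min}}+\frac4{q_{\min}^2}\Bigr).
\end{align*}
Combining this with \eqref{eqH0} proves the lemma.

\end{document}
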